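# Minimax Rates for Offline Contextual Bandits with Forward-KL Regularization under General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward Kullback–Leibler (KL) regularization permits fast rates in offline contextual bandits. For a reward class with covering number $N$, Zhao et al. (2026a) obtained the sample complexity $\tilde O(\eta CD^2\epsilon^{-1}\log N)$, where $\eta^{-1}$ is the regularization strength and $C$, $D^2$ are two single-policy concentrability coefficients. We show that, for $\eta\ge2$, the optimal sample complexity is
$$\min\{\eta C\epsilon^{-1},\epsilon^{-2}\}\cdot\min\{C,D^2\}\cdot\log N.$$
The upper and lower bounds match up to constants for finite classes, and the saving can be exponential. Our algorithms use a Huber-type pessimistic penalty, need no knowledge of the coverage, and compete with any well-covered near-optimal policy. We also determine the minimax rate in terms of $C$ for every $\eta>0$, which reveals a phase transition at $\eta=1$, and, for $\eta\ge2$, under general tail bounds on the density ratio.

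## 1 Introduction

Objectives of the form $\mathbb E[r]-\eta^{-1}\mathsf{KL}$ are standard in reinforcement learning, and several fine-tuning methods use the forward divergence $\mathsf{KL}(\pi^{\rm ref}\|\pi)$ (Wang et al., 2023). For offline contextual bandits (CBs) with this regularizer, Aminian et al. (2025) gave an $\tilde O(\epsilon^{-2})$ sample complexity. Zhao et al. (2026a) improved it to $\tilde O(\epsilon^{-1})$ under single-policy concentrability with the algorithm FKL-PCB.

**Table 1.** Suboptimality from $n$ samples, for $\eta,C\ge4$ and $D^2\ge16$. Here $C$ and $D^2$ bound $C^{\pi^*}$ and $D^2_{\pi^*}$, and $K=C\wedge D^2$. There are $N$ reward functions, or $S$ contexts and $A\ge3$ actions.

| Setting | Work | Suboptimality |
|---|---|---|
| Function approximation | Zhao et al. (2026a) | $\tilde O\big(\eta CD^2\log N/n\wedge\sqrt{D^2\log N/n}\big)$ |
| Function approximation | **This work** | $\Theta\big(\eta CK\log N/n\wedge\sqrt{K\log N/n}\wedge1\big)$ |
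| Tabular | Zhao et al. (2026a) | $\tilde O\big(\eta C^2SA/n\wedge\sqrt{CSA/n}\big)$; $\Omega(\eta SA/n)$ for large $n$ |
| Tabular, $C$ known | Erol and Guo (2026) | $\Theta(\eta C^2SA/n)$ for $n\ge\eta^2C^3SA$ |
| Tabular | **This work** | $\tilde\Theta\big(\eta C^2SA/n\wedge\sqrt{CSA/n}\wedge1\big)$ |

Erol and Guo (2026) showed that the tabular factor $(C^{\pi^*})^2$ is necessary for large $n$. Both papers leave two questions open.

> *What is the optimal dependence on coverage under general function approximation?*
>
> *What is the minimax rate across all sample sizes and regularization strengths?*

We answer both with **Forward-KL Huberized Contextual Bandits** (FKL-HCB). Our main result, Theorem 3.3, replaces $D^2_{\pi^*}$ in Theorem 3.4 of Zhao et al. (2026a) by a coefficient that is at most $C^{\pi^*}\wedge D^2_{\pi^*}$. It also removes the need to cover $\pi^*$ itself. Section 4 gives matching lower bounds. Section 5 shows that neither FKL-PCB nor max–min pessimism attains these rates.

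**Notation.** We write $x\wedge y=\min\{x,y\}$, $x_+=\max\{x,0\}$ and $1/0=\infty$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and tildes also hide logarithmic factors.

### 1.1 Key Related Works

**Fast rates for regularized bandits.** The closest works are Zhao et al. (2026a), whose suboptimality identity and self-bounding idea we use, and Erol and Guo (2026). The latter cap the density ratio at a *known* $C\ge C^{\pi^*}$ and use weighted strong convexity. Their inequality (15) turns any regression error $\beta$ into suboptimality $\eta C^2\beta^2/2$, so that special case is theirs. Our hard instances build on their rarely logged action pairs. For reverse KL, Zhao et al. (2026b) treat function approximation, and Ji et al. (2026) settle the tabular case up to logarithms. Liu (2026) uses a quadratic-then-linear error bound to analyze pointwise pessimism in reverse-KL-regularized MDPs.

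**Pessimism and coverage.** The coefficient $\kappa^\pi$ below is of the type introduced by Xie et al. (2021), who obtain slow rates against arbitrary comparators. Algorithm 1 is related to the added $\chi^2$ regularizer of Huang et al. (2024), but its penalty vanishes on well-covered actions. Algorithm 2 combines exponential weights (Freund and Schapire, 1997) with online-to-batch averaging. The term *coverage profile* is from Chen et al. (2025).

## 2 Preliminaries

We use the model of Zhao et al. (2026a). The sets $\mathcal S,\mathcal A$ have finite sizes $S,A$. The unknown context distribution $\rho$ and the known policy $\pi^{\rm ref}$ have full support. The data are $n$ i.i.d. pairs $(s,a)\sim\nu:=\rho\times\pi^{\rm ref}$ with rewards $r(s,a)+\varepsilon$. The mean $r$ takes values in $[0,1]$, and $\varepsilon$ is conditionally centered and $1$-subgaussian.

For $g:\mathcal S\times\mathcal A\to\mathbb R$, let
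$$J_s(\pi;g)=\sum_a\pi(a|s)g(s,a)-\eta^{-1}\mathsf{KL}\big(\pi^{\rm ref}(\cdot|s)\,\|\,\pi(\cdot|s)\big),\qquad J(\pi;g)=\mathbb E_{s\sim\rho}J_s(\pi;g).$$
Let $\pi^*$ maximize $J(\cdot\,;r)$, and set $\mathrm{SubOpt}(\pi)=J(\pi^*;r)-J(\pi;r)$. Policies have full support throughout, since otherwise $J=-\infty$. We write $w_\pi=\pi/\pi^{\rm ref}$, $w^*=w_{\pi^*}$, $\|f\|^2=\mathbb E_\nu f^2$ and $\mathbb E_\pi=\mathbb E_{\rho\times\pi}$.

**Lemma 2.1** (Zhao et al., 2026a, Lemmas 2.2 and D.1). *For each $s$, exactly one $\lambda_s>\max_ar(s,a)$ makes $1/(\eta(\lambda_s-r(s,\cdot)))$ average to one under $\pi^{\rm ref}(\cdot|s)$, and this function is $w^*(s,\cdot)$. With $\psi(x)=x-1-\log x$, every policy satisfies*
$$\mathrm{SubOpt}(\pi)=\eta^{-1}\mathbb E_\nu\,\psi(w_\pi/w^*).$$

**Concentrability.** Let $C^\pi=\max_{s,a}w_\pi(s,a)$. With $\theta=(1-1/\eta)_+$ and $C_\eta=C\wedge\frac1{(1-\eta)_+}$, define the rate
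$$\mathsf R(\eta,C,\beta)=\min\Big\{\eta C_\eta^2\beta^2,\ \ \beta+\big(\sqrt{\theta C}\,\beta\wedge\theta^2\big)\Big\}.$$
For $\eta\ge2$ and $\beta\le1$, it is of order $\eta C^2\beta^2\wedge\sqrt C\beta\wedge1$.

A finer notion is the coverage profile, which is the law of $W_\pi:=w_\pi(s,a)$ under $(s,a)\sim\rho\times\pi$. For a positive random variable $W$, define
$$F_W(\gamma)=\mathbb E\big[(1\wedge W/\gamma)\,\mathbf 1\{\eta W^2>\gamma\}\big],\qquad \mathsf P(W,\beta)=\inf_{\gamma\ge1}\{\gamma\beta^2+F_W(\gamma)\}.$$

The next lemma, proved in Appendix C, records the coverage that forward KL guarantees by itself.

**Lemma 2.2.** *(i) $\frac1{1+\eta}\le w^*\le\frac1{(1-\eta)_+}$. (ii) $\|w^*\|^2\le2+\theta C^{\pi^*}$. (iii) Some policy $\pi^\circ$ has $\|w_{\pi^\circ}\|^2\le2$ and $\mathrm{SubOpt}(\pi^\circ)\le4\theta^2$.*

### 2.1 Function Approximation

The learner is given a class $\mathcal G$ of at least two $[0,1]$-valued functions. Let $N_{\mathcal G}(\epsilon)$ be the smallest size of an $\epsilon$-net $\mathcal G_0\subseteq\mathcal G$ in the sup norm. Define
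$$D^2_{\mathcal G}(s,a)=\sup_{g\ne h\in\mathcal G}\frac{(g-h)^2(s,a)}{\|g-h\|^2},\qquad D^2_\pi=\mathbb E_\pi D^2_{\mathcal G},\qquad\kappa^\pi=\sup_{g\ne h\in\mathcal G}\frac{\mathbb E_\pi(g-h)^2}{\|g-h\|^2}.$$
The supremum in $\kappa^\pi$ is outside the expectation, and $w_\pi\le C^\pi$. Therefore
$$\kappa^\pi\le C^\pi\wedge D^2_\pi.\tag{1}$$
For a full-dimensional linear class with feature second moments $\Sigma_\pi$, the coefficient $D^2_\pi$ is the trace of $\Sigma_{\pi^{\rm ref}}^{-1}\Sigma_\pi$, whereas $\kappa^\pi$ is its largest eigenvalue.

## 3 Algorithms and Sample Complexity Upper Bounds

Both versions of FKL-HCB use the function of Huber (1964),
$$H(z)=\max_{0\le y\le1}\Big\{|z|y-\frac{y^2}{8\eta}\Big\},\qquad0\le H(z)\le2\eta z^2\wedge|z|.\tag{2}$$
We measure the sensitivity of a policy to a reward error $f$ by
$$L_s(\pi,f)=\sum_a\pi^{\rm ref}(a|s)\,H\big(w_\pi(s,a)f(s,a)\big),\qquad L(\pi,f)=\mathbb E_{s\sim\rho}L_s(\pi,f).$$
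The function $L_s$ is convex in $\pi$, and it lies in $[0,1]$ when $|f|\le1$.

Let $n=2m$ and $\delta\in(0,1/2]$. The first half of the data, with empirical norm $\|\cdot\|_m$, produces a $[0,1]$-valued estimate $\bar g$. From the second half we use only the contexts $s_1,\dots,s_m$.

If $\eta\le1/2$, no pessimism is needed and FKL-HCB returns $\arg\max_\pi J(\pi;\bar g)$. Otherwise it runs one of the algorithms below. All policy maximizations are strictly concave and are solved separately in each context. The proofs are in Appendix A.

### 3.1 Algorithm for Tabular Setting and Black-Box Regression

**Algorithm 1.** *Input:* the estimate $\bar g$ and a radius $\beta$.

1. For $k=1,2,\dots$, let $\chi_k(w)=\max_{0\le u\le1}\{H(wu)-2^ku^2\}$.
2. Let $\pi_k(\cdot|s)$ maximize $J_s(\pi;\bar g)-\sum_a\pi^{\rm ref}(a|s)\chi_k(w_\pi(s,a))$, and let $v_k(s)$ be the maximum.
3. Output $\hat\pi=\pi_{\hat k}$, where $\hat k$ maximizes $\frac1m\sum_iv_k(s_i)-3\cdot2^k\beta^2$.

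Since $0\le v_k-v_1\le1$, only $O(\log(2+1/\beta))$ values of $k$ need to be examined.

**Theorem 3.1.** *Suppose $\|\bar g-r\|\le\beta$ and $\beta^2\ge\log(2/\delta)/m$. For every $\eta>0$, with probability at least $1-\delta$ over $s_1,\dots,s_m$, Algorithm 1 satisfies*
$$\mathrm{SubOpt}(\hat\pi)\le\inf_\pi\big\{3\,\mathrm{SubOpt}(\pi)+56\,\mathsf P(W_\pi,\beta)\big\}.$$

**Corollary 3.2.** *In the tabular setting, let $\bar g$ be the clipped empirical mean and $d=SA+\log(1/\delta)$. For a finite class with $\min_{g\in\mathcal G}\|g-r\|\le\zeta$, let $\bar g$ be the least-squares estimate and $d=\log(|\mathcal G|/\delta)+n\zeta^2$. Take $\beta^2=cd/n$ for a large universal constant $c$. For every $\eta>0$, with probability at least $1-\delta$, FKL-HCB satisfies*
$$\mathrm{SubOpt}(\hat\pi)\lesssim\mathsf R\big(\eta,C^{\pi^*},1\wedge\sqrt{d/n}\big).$$

Thus one regression call gives the rate $\eta(C^{\pi^*})^2d/n$ without knowledge of $C^{\pi^*}$, even under misspecification. In the tabular case, this removes the logarithmic factors from Theorem 3.2 of Zhao et al. (2026a).

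### 3.2 Algorithm for Function Approximation

To exploit the structure of $\mathcal G$, we penalize only the errors that the class can produce. Let $\mathcal G_0$ be a $1/n$-net of size $N=N_{\mathcal G}(1/n)$. Set $\Lambda=\log(5N^2/\delta)$ and $\beta^2=2\Lambda/m$.

**Algorithm 2.**

1. Let $\bar g$ be the least-squares estimate in $\mathcal G_0$, and let $\mathcal V=\{g\in\mathcal G_0:\|g-\bar g\|_m^2\le48\beta^2\}$.
2. Let $\mu_1$ be uniform on $\mathcal V$. For $i=1,\dots,m$, set
$$\pi_i(\cdot|s)=\arg\max_\pi\big\{J_s(\pi;\bar g)-8\,\mathbb E_{g\sim\mu_i}L_s(\pi,g-\bar g)\big\}\quad\text{for all }s,$$
$$\mu_{i+1}(g)\propto\mu_i(g)\exp\big(L_{s_i}(\pi_i,g-\bar g)\big).$$
3. Output $\hat\pi=\frac1m\sum_i\pi_i$.

Define $\omega(\pi,b)=\sup\{L(\pi,g-h):g,h\in\mathcal G,\ \|g-h\|\le b\}$.

**Theorem 3.3.** *Suppose $r\in\mathcal G$. For every $\eta>0$, with probability at least $1-\delta$, Algorithm 2 satisfies*
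$$\mathrm{SubOpt}(\hat\pi)\le\inf_\pi\big\{3\,\mathrm{SubOpt}(\pi)+18\,\omega(\pi,10\beta)\big\}+9\beta^2,\tag{3}$$
*and $\omega(\pi,b)\le2\eta C^\pi\kappa^\pi b^2\wedge\sqrt{\kappa^\pi}\,b$. With the same probability, FKL-HCB satisfies*
$$\mathrm{SubOpt}(\hat\pi)\lesssim\min\big\{\eta C^{\pi^*}\kappa^{\pi^*}\beta^2,\ \sqrt{\kappa^{\pi^*}}\,\beta+\beta^2\big\}.\tag{4}$$

**Remark 3.4.** For polynomial covering numbers, (1) and (4) give the sample complexity
$$\tilde O\big(\eta\,C^{\pi^*}(C^{\pi^*}\wedge D^2_{\pi^*})\,\epsilon^{-1}\log N_{\mathcal G}(\epsilon)\big).$$
Under the same assumptions, Zhao et al. (2026a) have $D^2_{\pi^*}$ in place of the minimum. The gain can be a factor of the dimension for linear classes, and a factor of order $|\mathcal G|$ in general (Proposition 5.1). Moreover, (3) only asks that *some* $O(\epsilon)$-optimal policy be covered.

## 4 Minimax Lower Bounds

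The following bounds use standard Gaussian noise. They hold even for randomized learners that know $\rho$ and the coverage parameters. The proofs are in Appendix B.

**Theorem 4.1.** *Let $N\ge2$, $n\ge1$ and $\beta^2=1\wedge(\log N)/n$. In each case below, there are $\rho$, a reference policy on three actions, and a class $\mathcal G$ of size $N$ such that every $r\in\mathcal G$ meets the coverage condition. For every learner, some $r\in\mathcal G$ forces the stated suboptimality with probability at least $0.15$.*

*(a) For $\eta>0$ and $C\ge2$, under $C^{\pi^*}\le C$:*
$$\mathrm{SubOpt}(\hat\pi)\gtrsim\mathsf R(\eta,C,\beta).$$

*(b) For $\eta,C\ge2$ and $D^2\ge16$, under $C^{\pi^*}\le C$ and $D^2_{\pi^*}\le D^2$, with $K=C\wedge D^2$:*
$$\mathrm{SubOpt}(\hat\pi)\gtrsim\eta CK\beta^2\wedge\sqrt K\beta\wedge1.$$

*(c) For $\eta\ge2$ and any finitely valued random variable $W\ge2$, under stochastic domination of $W_{\pi^*}$ by $W$:*
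$$\mathrm{SubOpt}(\hat\pi)\gtrsim\mathsf P(W,\beta).$$

At $\delta=0.1$, these match Corollary 3.2, Theorem 3.3 and Theorem 3.1 (with least squares), respectively, up to universal constants. The trivial upper bound $1$ is attained by $\pi^{\rm ref}$.

**Theorem 4.2.** *Let $S\ge1$, $A\ge3$, $\eta>0$, $C\ge2$ and $n\ge1$. For every learner, some tabular instance with $C^{\pi^*}\le C$ has*
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\gtrsim\mathsf R\big(\eta,C,1\wedge\sqrt{SA/n}\big)/\log^2A.$$

The policy in Corollary 3.2 always has suboptimality $O(\eta\wedge1)$ (Appendix A.2). Taking $\delta=1/n$ therefore matches Theorem 4.2 up to logarithms.

**Two phase transitions.** For $\eta\ge2$ and $n\ge CSA$, the tabular rate changes from fast to slow at $\eta=\tilde\Theta(\sqrt{n/(C^3SA)})$. This settles the threshold left open by Zhao et al. (2026a).

A second transition occurs at $\eta=1$. With no coverage assumption, letting $C\to\infty$ gives the following minimax rates for fixed $\eta$:

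- $\log N/n$ if $\eta<1$;
- $\sqrt{\log N/n}$ if $\eta=1$;
- $\sqrt{\log N/n}+(1-1/\eta)^2$ if $\eta>1$, which does not tend to zero.

**Moment conditions.** Fix $\eta,k\ge2$ and assume only $\mathbb E_\nu(w^*)^k\le2^k$. The minimax rate is then $(\log N/n)^{k/(k+2)}$ for $n\ge\log N$, with constants depending on $\eta$ and $k$. So no finite moment yields the rate $1/n$.

For the upper bound, $F_{W_{\pi^*}}(\gamma)\le2^k\eta^{(k-2)/2}\gamma^{-k/2}$, and we take $\gamma=\beta^{-4/(k+2)}$. For the lower bound, let $u=2\beta^{-2/(k+2)}$, and let $W$ equal $u$ with probability $u^{1-k}$ and $2$ otherwise. Then $\mathbb EW^{k-1}\le2^k$. Treating $\gamma\ge u^2$ and $\gamma<u^2$ separately gives $\mathsf P(W,\beta)\ge u^2\beta^2\wedge u^{-k}$.

## 5 Technical Overview

### 5.1 Limitations of Existing Forms of Pessimism

FKL-PCB is greedy for $(\bar g-\beta D_{\mathcal G})_+$, where $\bar g\in\mathcal G$ and $\beta^2\ge1/n$. It guards against a different worst-case error at each $(s,a)$, although these errors cannot all occur together.

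**Proposition 5.1.** *Let $\eta=4$ and $N\ge2$. On some instance with $|\mathcal G|=N$ and $C^{\pi^*}\le2$, this version of FKL-PCB has suboptimality at least $1/5$ whenever $n\le N$.*

On the same instance, FKL-HCB needs $O(\epsilon^{-1}\log N)$ samples. The usual remedy is max–min pessimism, which maximizes $\min_{g\in\mathcal V}J(\pi;g)$ over policies (Xie et al., 2021). However, its penalty is of first order in the reward error, and this destroys the fast rate.

**Proposition 5.2.** *Let $\eta=4$. For every $n$, there is an instance with $|\mathcal G|=2$ and $C^{\pi^*}\le2$ with the following property. Suppose that, under each reward in $\mathcal G$, the set $\mathcal V\subseteq\mathcal G$ contains the truth with probability at least $7/8$. Then max–min pessimism has suboptimality at least $1/(16\sqrt n)$ with probability at least $1/2$.*

Both propositions are proved in Appendix C.

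### 5.2 Our Key Technique

Zhao et al. (2026a) absorb the reward error into the suboptimality by using a pointwise underestimate of $r$. The next lemma needs no sign condition. At each action, it charges the error to whichever of two policies plays that action more often.

**Lemma 5.3.** *For all policies $\hat\pi,\pi$ and every real-valued $g$,*
$$\mathrm{SubOpt}(\hat\pi)\le3\,\mathrm{SubOpt}(\pi)+2\big[J(\pi;g)+L(\pi,g-r)\big]-2\big[J(\hat\pi;g)-L(\hat\pi,g-r)\big].$$

*Proof.* For $u,v>0$, let
$$y(u,v)=\frac{|u-v|}{\max\{u,v\}}=1-e^{-|\log u-\log v|}\in[0,1].$$
This is a metric, because $1-e^{-x}$ is increasing and subadditive on $[0,\infty)$. We have $\psi(1)=\psi'(1)=0$, and $\psi''\ge1/\max\{1,x\}^2$ between $1$ and $x$. Hence $\psi(u/v)\ge y(u,v)^2/2$. For any $w>0$, the triangle inequality then gives
$$y(u,v)^2\le2y(u,w)^2+2y(v,w)^2\le4\psi(u/w)+4\psi(v/w).$$
By (2), every real $f$ satisfies
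$$f\cdot(u-v)\le|f|\max\{u,v\}\,y(u,v)\le H(uf)+H(vf)+\frac{\psi(u/w)+\psi(v/w)}{2\eta}.$$
Take $f=g-r$, $u=w_{\hat\pi}$, $v=w_\pi$ and $w=w^*$, and integrate against $\nu$. Lemma 2.1 yields
$$\mathbb E_{\hat\pi}f-\mathbb E_\pi f\le L(\hat\pi,f)+L(\pi,f)+\tfrac12\mathrm{SubOpt}(\hat\pi)+\tfrac12\mathrm{SubOpt}(\pi).$$
Substitute this into the identity
$$\mathrm{SubOpt}(\hat\pi)-\mathrm{SubOpt}(\pi)=J(\pi;g)-J(\hat\pi;g)+\mathbb E_{\hat\pi}f-\mathbb E_\pi f$$
and rearrange. ∎

The last bracket in the lemma shows what to maximize. Penalizing by $L$ cancels the term that depends on the coverage of $\hat\pi$. Since $H$ is quadratic near zero, this costs a well-covered comparator only the square of the reward error.

## 6 Conclusion, Limitations, and Future Work

We determined the optimal coverage dependence of forward-KL-regularized offline CBs under function approximation, together with the phase transitions in $\eta$.

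Several limitations remain. The lower bounds concern worst-case classes, and Theorem 4.1(b,c) assumes $\eta\ge2$. The tabular bounds differ by logarithmic factors, and we do not characterize $A=2$ or $C<2$. Corollary 3.2 needs a known bound on the misspecification, and Algorithm 2 enumerates a net. An oracle-efficient version of Theorem 3.3 and an extension to MDPs are natural next steps.

## References

- G. Aminian, A. R. Asadi, I. Shenfeld, Y. Mroueh (2025). KL-regularized RLHF with multiple reference models: Exact solutions and sample complexity. *NeurIPS*.
- F. Chen et al. (2025). The coverage principle: How pre-training enables post-training. arXiv preprint.
- M. Erol, C. Guo (2026). The quadratic price of coverage in forward KL contextual bandits. arXiv:2612.33664.
- Y. Freund, R. Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.* 55.
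- A. Huang et al. (2024). Correcting the mythos of KL-regularization. arXiv:2407.13399.
- P. Huber (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
- K. Ji, Q. Di, H. Zhao, Q. Zhao, Q. Gu (2026). On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141.
- A. Liu (2026). Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.
- C. Wang, Y. Jiang, C. Yang, H. Liu, Y. Chen (2023). Beyond reverse KL. arXiv:2309.16240.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.
- Q. Zhao, K. Ji, H. Zhao, Q. Gu (2026a). Fast rates for offline contextual bandits with forward-KL regularization under single-policy concentrability. arXiv:2605.09214.
- Q. Zhao, K. Ji, H. Zhao, T. Zhang, Q. Gu (2026b). Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. *ICLR*.

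## A Missing Proofs in Section 3

Suppose first that $\eta\le1/2$ and that $\hat\pi$ is greedy for $\bar g$. Lemma 2.2(i), applied to $r$ and to $\bar g$, gives $w^*,w_{\hat\pi}\le2$. Lemma 5.3 with $\pi=\pi^*$, together with (2), yields
$$\mathrm{SubOpt}(\hat\pi)\le32\eta\|\bar g-r\|^2.\tag{5}$$

### A.1 Proof of Theorem 3.1

Write $X_k(\pi)=\mathbb E_\nu\chi_k(w_\pi)$, $V_k=\mathbb E_\rho v_k$, $\hat V_k=\frac1m\sum_iv_k(s_i)$ and $b_k=2^k\beta^2$. Since $|\bar g-r|\le1$, the definition of $\chi_k$ gives
$$L(\pi,\bar g-r)\le X_k(\pi)+b_k\quad\text{for all }\pi,k.\tag{6}$$
Let $l\ge1$ minimize $\inf_\pi\{3\,\mathrm{SubOpt}(\pi)+4X_l(\pi)\}+14b_l$. This index does not depend on $s_1,\dots,s_m$.

**Concentration.** We have $0\le\chi_{k+1}(w)\le\chi_k(w)\le w$, so $0\le v_k-v_j\le1$ whenever $k\ge j$. For each $k\ne l$, apply Lemma D.1 with $\tau=\log(2^k/\delta)\le mb_k/2$. With probability at least $1-\delta$,
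$$V_l-V_k\le2(\hat V_l-\hat V_k)+b_k\quad(k<l),\qquad\hat V_k-\hat V_l\le2(V_k-V_l)+\tfrac12b_k\quad(k>l).$$
Now let $k=\hat k$, so that $\hat V_l-\hat V_k\le3(b_l-b_k)$. If $k<l$, then $V_l-V_k\le6b_l-5b_k$. If $k>l$, then $V_l-V_k\le\frac32b_l-\frac54b_k$. In all cases,
$$V_l-V_k+b_k\le6b_l.\tag{7}$$

**Comparison.** Fix $\pi$. By (6) and the definitions of $v_l$ and $\pi_k$,
$$J(\pi;\bar g)+L(\pi,\bar g-r)\le V_l+2X_l(\pi)+b_l,\qquad J(\hat\pi;\bar g)-L(\hat\pi,\bar g-r)\ge V_k-b_k.$$
Lemma 5.3 and (7) give
$$\mathrm{SubOpt}(\hat\pi)\le3\,\mathrm{SubOpt}(\pi)+4X_l(\pi)+14b_l.$$
This holds for every $\pi$. By the choice of $l$, it therefore holds with any index $j$ in place of $l$.

Given $\gamma\ge1$, choose $j$ with $2\gamma\le2^j<4\gamma$. By (2), $\chi_j(w)=0$ if $\eta w^2\le\gamma$, and always $\chi_j(w)\le w\wedge w^2/\gamma$. Thus $X_j(\pi)\le F_{W_\pi}(\gamma)$ and $14b_j\le56\gamma\beta^2$. ∎

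### A.2 Proof of Corollary 3.2

Algorithm 1 always has $J(\hat\pi;\bar g)\ge V_{\hat k}\ge-1$, so $\mathrm{SubOpt}(\hat\pi)\le3$. With (5), this shows that FKL-HCB always has suboptimality $O(\eta\wedge1)$. The case $d>n$ follows.

Let $b=\sqrt{d/n}\le1$. By Lemma D.2, $\|\bar g-r\|\le\beta$ with probability at least $1-\delta/2$. If $\eta\le1/2$, then (5) suffices, because $\eta b^2\le\mathsf R(\eta,C^{\pi^*},b)$.

If $\eta>1/2$, apply Theorem 3.1 at level $\delta/2$. Note that $F_{W_\pi}(\gamma)\le\|w_\pi\|^2/\gamma$. The choices $\gamma=2\eta(C^\pi)^2$ and $\gamma=\max\{1,\|w_\pi\|/\beta\}$ give
$$\mathsf P(W_\pi,\beta)\le2\eta(C^\pi)^2\beta^2\wedge\big(\beta^2+2\beta\|w_\pi\|\big).$$
Put $C=C^{\pi^*}$, so that $C=C_\eta$ by Lemma 2.2(i). The comparator $\pi^*$ gives the bound $O(\eta C_\eta^2b^2)$ and, by Lemma 2.2(ii), the bound $O(b+\sqrt{\theta C}\,b)$. The comparator $\pi^\circ$ gives $O(b+\theta^2)$. The minimum of the three is $O(\mathsf R(\eta,C,b))$. ∎

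### A.3 Proof of Theorem 3.3

Choose $g_0\in\mathcal G_0$ with $\|g_0-r\|_\infty\le1/n$. By Lemma D.2(b), with probability at least $1-3\delta/5$, we have $g_0\in\mathcal V$ and $\|g-\bar g\|\le10\beta$ for all $g\in\mathcal V$. Condition on such a first half.

**The penalty covers the true error.** Let $x_i(g)=L_{s_i}(\pi_i,g-\bar g)\in[0,1]$ and $Z_i=\sum_{g\in\mathcal V}\exp(\sum_{j<i}x_j(g))$. Since $e^x\le1+2x$ on $[0,1]$,
$$Z_{i+1}/Z_i=\mathbb E_{\mu_i}e^{x_i}\le\exp(2\,\mathbb E_{\mu_i}x_i).$$
Hence $\sum_ix_i(g_0)\le\log Z_{m+1}\le\Lambda+2\sum_i\mathbb E_{\mu_i}x_i$.

Both $\pi_i$ and $\mu_i$ are determined by $s_1,\dots,s_{i-1}$. Two applications of Lemma D.1 give, with probability at least $1-2\delta/5$,
$$\begin{aligned}\sum_iL(\pi_i,g_0-\bar g)&\le2\sum_ix_i(g_0)+2\Lambda\le4\sum_i\mathbb E_{\mu_i}x_i+4\Lambda\\&\le8\sum_i\mathbb E_{g\sim\mu_i}L(\pi_i,g-\bar g)+8\Lambda.\end{aligned}\tag{8}$$

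**Comparison.** Fix $\pi$ and write $\omega=\omega(\pi,10\beta)$. The policy $\pi_i$ is a maximizer in every context, so
$$J(\pi;\bar g)-J(\pi_i;\bar g)\le8\omega-8\,\mathbb E_{g\sim\mu_i}L(\pi_i,g-\bar g).$$
Apply Lemma 5.3 to $\pi_i$ and $\pi$ with the function $\bar g+r-g_0$, which is uniformly within $1/n$ of $\bar g$. Since $L(\pi,g_0-\bar g)\le\omega$,
$$\mathrm{SubOpt}(\pi_i)\le3\,\mathrm{SubOpt}(\pi)+18\omega+\frac4n+2\Big[L(\pi_i,g_0-\bar g)-8\,\mathbb E_{g\sim\mu_i}L(\pi_i,g-\bar g)\Big].$$
Average over $i$, and use (8) and the convexity of $\mathrm{SubOpt}$. As $16\Lambda/m+4/n\le9\beta^2$, this proves (3).

**Coverage.** By (2), $L(\pi,f)\le2\eta C^\pi\mathbb E_\pi f^2\wedge\sqrt{\mathbb E_\pi f^2}$, which gives the bound on $\omega$. Lemma 2.2(i) implies $\kappa^{\pi^*}\ge1/(1+\eta)$. If $\eta>1/2$, then $\eta C^{\pi^*}\kappa^{\pi^*}\ge1/3$, so (4) follows from (3). If $\eta\le1/2$, then $\kappa^{\pi^*}\ge2/3$, so (4) follows from (5) and $\|\bar g-r\|\le11\beta$. ∎

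## B Missing Proofs in Section 4

### B.1 The Building Block

A *block* has parameters $p\in(0,1/2)$ and $\Delta\in[0,1]$. Its actions $0,+,-$ have reference probabilities $1-2p,p,p$. Under a sign $v\in\{+,-\}$, the actions $v,-v,0$ have mean rewards $1,1-\Delta,0$. By Lemma 2.1, their optimal density ratios are
$$t,\qquad t'=\frac t{1+\eta t\Delta},\qquad t_0=\frac t{1+\eta t},$$
where $t$ solves $p(t+t')+(1-2p)t_0=1$. Define
$$\mathsf{gap}=\eta^{-1}\inf\big\{p\psi(x/t)+p\psi(x/t')+(1-2p)\psi(x_0/t_0):\ x,x_0>0,\ 2px+(1-2p)x_0=1\big\}.$$
By Lemma 2.1 and Jensen's inequality, the suboptimality of any fixed policy, averaged over a uniform sign, is at least $\mathsf{gap}$. Here $x$ is the policy's average density ratio on the actions $\pm$.

The same argument applies if action $0$ is split into copies, and the pair is replaced by $M$ pairs with mass $p/M$ per action and independent uniform signs. These changes leave $t,t',t_0$ unchanged.

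**Lemma B.1.** $\mathsf{gap}\ge\frac{pt}{300}\min\{\eta t\Delta^2,\ \Delta,\ \eta pt\}$.

*Proof.* Let $z=\eta t\Delta=t/t'-1$, and fix a feasible $(x,x_0)$. We bound the objective, including the factor $\eta^{-1}$.

*Case $z\le15$.* The sum $\psi(x/t)+\psi(x/t')$ is minimized at $x=2tt'/(t+t')$, with value $-\log\big(1-\frac{z^2}{(2+z)^2}\big)\ge z^2/289$. The objective is at least $pt\cdot\eta t\Delta^2/289$.

*Case $z>15$ and $x\ge t/4$.* Here $x/t'\ge(1+z)/4\ge4$. Since $\psi(u)\ge u/4$ for $u\ge4$, the objective is at least $pz/(16\eta)=pt\Delta/16$.

*Case $x<t/4$.* Normalization gives $(1-2p)(x_0-t_0)=p(t+t'-2x)\ge pt/2$. Let $u=\eta pt/2$. Since $1/t_0\ge\eta$, we have $x_0/t_0\ge1+u/(1-2p)$. Convexity and $\psi(1)=0$ give
$$(1-2p)\psi(x_0/t_0)\ge\psi(1+u)\ge\frac{u^2}{2(1+u)}.$$
The objective is at least $\frac{pt}{16}(1\wedge\eta pt)$, which suffices because $\Delta\le1$. ∎

We can also prescribe $t$. Suppose $t\ge2$ and $q:=1-t_0=1-(\eta+1/t)^{-1}>0$. For any $\Delta\in[0,1]$, the value $p=q/(t+t'-2t_0)$ lies in $(0,1/2)$ and solves the normalization equation. Its denominator lies in $[t/2,2t]$, so
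$$q/2\le pt\le2q.\tag{9}$$
If $\eta\ge2$, then $q\ge1/2$ for every $t\ge2$. Since $pt$ is a probability, in that case
$$1/4\le pt\le1,\qquad\mathsf{gap}\gtrsim\eta t\Delta^2\wedge\Delta.\tag{10}$$

**Lemma B.2.** *For $\eta>0$, $C\ge2$, $\beta\in(0,1]$ and $\ell\ge1$, some block satisfies*
$$t\le C,\qquad\ell\Delta\le1,\qquad p\ell^2\Delta^2\le\beta^2/2,\qquad\mathsf{gap}\gtrsim\mathsf R(\eta,C,\beta)/\ell^2.$$

*Proof.* If $\eta<3/4$, take $p=1/3$ and $\Delta=\beta/\ell$. By Lemma 2.2(i), $1\le t\le3-2/(1+\eta)\le2$. Lemma B.1 gives $\mathsf{gap}\gtrsim\eta\beta^2/\ell^2$, while $\mathsf R\le16\eta\beta^2$.

If $\eta\ge3/4$, let $T=C\wedge\frac1{2(1-\eta)_+}$, so that $T\ge\max\{2,C_\eta/2\}$. Every $t\in[2,T]$ has $q\ge\max\{\theta,1/(3t)\}$. Choose $\ell\Delta=1\wedge\frac\beta2\sqrt{t/q}$. Then (9) gives $p\ell^2\Delta^2\le\beta^2/2$, and Lemma B.1 gives
$$\ell^2\,\mathsf{gap}\gtrsim\min\{\eta t^2\beta^2,\ \sqrt{qt}\,\beta,\ q^2\}.$$
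For $t=T\wedge2\beta^{-1/2}$, the right side is $\gtrsim\eta C_\eta^2\beta^2\wedge\beta$. If $\eta>1$, the choice $t=C$ makes it at least $\eta C^2\beta^2\wedge\sqrt{\theta C}\beta\wedge\theta^2$. The better choice gives $\Omega(\mathsf R)$. ∎

### B.2 Proof of Theorem 4.1

**A common reduction.** Consider a random block with finitely many values and $0<\mathbb E[p\Delta^2]\le\beta^2/2$. A context consists of this block and an independent uniform vector $j\in\{+,-\}^N$. The reward $g_k$ uses the sign $j_k$, and $\mathcal G=\{g_1,\dots,g_N\}$.

For $k\ne l$, the signs differ with probability $1/2$. Writing $\mathrm{SubOpt}_k$ for suboptimality under $g_k$, we obtain for every $\pi$
$$\|g_k-g_l\|^2=\mathbb E[p\Delta^2],\qquad\mathrm{SubOpt}_k(\pi)+\mathrm{SubOpt}_l(\pi)\ge\mathbb E\,\mathsf{gap}.$$
So the events $E_k=\{\mathrm{SubOpt}_k(\hat\pi)<\frac12\mathbb E\,\mathsf{gap}\}$ are disjoint.

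Let $P_k$ be the law of the data and the learner's randomness under $g_k$. Let $Q$ be the same law when both actions $\pm$ have mean $1-\Delta/2$. For Gaussian noise,
$$\mathbb E_Q\Big(\frac{dP_k}{dQ}\Big)^2=\Big(1+\mathbb E\big[2p(e^{\Delta^2/4}-1)\big]\Big)^n\le e^{n\mathbb E[p\Delta^2]}\le\sqrt N.$$
Two applications of Cauchy–Schwarz give
$$\frac1N\sum_kP_k(E_k)\le N^{-3/4}\sum_k\sqrt{Q(E_k)}\le N^{-1/4}<0.85.$$
Hence some $g_k$ forces suboptimality at least $\frac12\mathbb E\,\mathsf{gap}$ with probability at least $0.15$. It remains to choose the blocks.

**Part (a).** Use the block of Lemma B.2 with $\ell=1$.

**Part (b).** Let $K_0=C\wedge D^2/16$, so that $K_0\ge\max\{1,K/16\}$. Let $\Delta_0^2=1\wedge K_0\beta^2/2$. With equal probabilities, use the blocks with $(t,\Delta)=(C,\Delta_0)$ and $(t,\Delta)=(2,\Delta_0/\sqrt{K_0})$. Then $C^{\pi^*}\le C$, and (10) gives
$$\frac{\Delta_0^2}{16K_0}\le\mathbb E[p\Delta^2]\le\frac{\Delta_0^2}{K_0}\le\frac{\beta^2}2.$$
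Since $|g_k-g_l|\le\Delta_0$, we have $D^2_{\mathcal G}(s,a)\le16K_0\le D^2$ everywhere. The first block gives
$$\mathbb E\,\mathsf{gap}\gtrsim\eta C\Delta_0^2\wedge\Delta_0\gtrsim\eta CK\beta^2\wedge\sqrt K\beta\wedge1.$$

**Part (c).** We have $F_W(1)=1\ge\beta^2$. Let $\gamma$ be the largest element of $\{1,2,4,\dots\}$ with $F_W(\gamma)\ge\gamma\beta^2$. Evaluating at $2\gamma$ shows that $\mathsf P(W,\beta)\le4\gamma\beta^2$.

Let $B$ be Bernoulli with mean $\gamma\beta^2/F_W(\gamma)$, independent of $W$. Use the block with
$$t=W,\qquad\Delta=\tfrac B2(1\wedge W/\gamma)\,\mathbf 1\{\eta W^2>\gamma\}.$$
In each context $w^*\le t$, which gives the stochastic domination. We have $\mathbb E\Delta=\gamma\beta^2/2$ and, by (10), $p\Delta\le1/(2\gamma)$. Thus $\mathbb E[p\Delta^2]\le\beta^2/4$. Whenever $\Delta>0$, we have $\eta t\Delta\ge1/2$. So (10) gives $\mathbb E\,\mathsf{gap}\gtrsim\mathbb E\Delta\ge\mathsf P(W,\beta)/8$. ∎

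### B.3 Proof of Theorem 4.2

Take the block of Lemma B.2 with $\beta^2=1\wedge SA/n$ and $\ell=\log A\ge1$. Let $\rho$ be uniform. In each context, use $M=\lfloor(A-1)/2\rfloor\ge A/4$ pairs and one or two copies of action $0$. Draw all $SM$ signs independently and uniformly. The likelihood factorizes over the pairs.

Fix a pair, and let $Z\sim\mathrm{Bin}(n,2p/(SM))$ be its sample count. Let $Y$ be the log-likelihood ratio of its true sign against the opposite sign. Given $Z$, we have $Y\sim\mathcal N(Z\Delta^2/2,Z\Delta^2)$. Since $\ell\Delta\le1$,
$$\mathbb Ee^{\pm\ell Y}\le\mathbb Ee^{Z\ell^2\Delta^2}\le\exp\Big(\frac{4np\ell^2\Delta^2}{SM}\Big)\le e^8.$$
Therefore $\mathbb P(|Y|>10)\le2e^{8-10\ell}\le2A^{-2}$.

Fix a context. With probability at least $1-1/A\ge2/3$, all its pairs have $|Y|\le10$. This event is determined by the data. On it, each value of each sign in the context has posterior probability at least $e^{-10}/2$.

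By Lemma 2.1, the loss in this context is a sum of nonnegative terms, each depending on at most one sign. On the event, the posterior expected loss of any policy is thus at least $e^{-10}$ times its average under uniform signs, hence at least $e^{-10}\mathsf{gap}$. Averaging over contexts, the Bayes risk is at least $\frac23e^{-10}\mathsf{gap}$. ∎

## C Other Missing Proofs

**Proof of Lemma 2.2.** Fix $s$, and let $u\le1\le U$ be the minimum and maximum of $w^*(s,\cdot)$. Lemma 2.1 gives $1/u-1/U\le\eta$, which implies (i).

For (ii), let $\bar\eta=\max\{\eta,1\}$, so that $u\ge U/(1+\bar\eta U)$. Averaging $(U-w^*)(w^*-u)\ge0$ gives
$$\sum_a\pi^{\rm ref}(a|s)w^*(s,a)^2\le u+U(1-u)\le1+U\,\frac{1+(\bar\eta-1)U}{1+\bar\eta U}\le2+\theta U.$$

For (iii), take $\pi^\circ=\pi^*$ if $\eta\le1$, and $\pi^\circ=\pi^{\rm ref}$ if $\eta\ge2$. For $1<\eta<2$, let $\pi^\circ$ be the optimal policy at parameter $1$, with ratio $w^\circ$. By (ii), $\|w^\circ\|^2\le2$.

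Lemma 2.1 shows that $1/w^\circ-1/w^*$ equals $(\eta-1)r$ plus a function of $s$. Both ratios average to one in each context, and $0\le r\le1$. Hence
$$Z:=\mathbb E_\nu\frac{(w^*-w^\circ)^2}{w^*w^\circ}=(\eta-1)\,\mathbb E_\nu[r(w^*-w^\circ)]\le(\eta-1)\,\mathbb E_\nu(w^\circ-w^*)_+\le(\eta-1)\sqrt Z\,\|w^\circ\|.$$
The last step uses Cauchy–Schwarz and $w^*w^\circ\le(w^\circ)^2$ on $\{w^\circ>w^*\}$. Thus $Z\le2(\eta-1)^2$. Since $\psi(x)\le\psi(x)+\psi(1/x)=(x-1)^2/x$, we get $\mathrm{SubOpt}(\pi^\circ)\le Z/\eta\le4\theta^2$. ∎

**Proof of Proposition 5.1.** Take $N-1$ equally likely contexts, two actions and a uniform $\pi^{\rm ref}$, so that $C^{\pi^*}\le2$. Let $r(s,\cdot)=(1,0)$ for all $s$. The class consists of $r$ and, for each $s$, the function obtained from $r$ by setting the reward in context $s$ to $(0,0)$.

Then $D^2_{\mathcal G}(s,1)\ge2(N-1)\ge N$. For $n\le N$, the bonus on the first action is at least $1$. The pessimistic reward is therefore zero, and the output is $\pi^{\rm ref}$. Comparison with the policy $(3/4,1/4)$ gives suboptimality at least $\frac14-\frac18\log\frac43>\frac15$. ∎

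**Proof of Proposition 5.2.** Take one context, standard Gaussian noise and $\tau=1/(4\sqrt n)$. Let $\pi^{\rm ref}=(1-\tau^2,\tau^2)$, $r=(\frac12,0)$, $g=(\frac12-\tau,1)$ and $\mathcal G=\{r,g\}$. By Lemma 2.1, $w^*$ is largest on the first action, so $C^{\pi^*}\le1/(1-\tau^2)\le2$.

The KL divergence between the two data laws is at most $n\tau^2=1/16$. By Pinsker's inequality, their total variation distance is below $1/4$. Under $r$, we therefore have $\mathcal V=\mathcal G$ with probability at least $1/2$.

Identify $x$ with the policy $(1-x,x)$. The difference $J(x;g)-J(x;r)=x-\tau(1-x)$ changes from negative to positive at $x_0=\tau/(1+\tau)$. Differentiation shows that $J(\cdot\,;g)$ increases on $(0,1/2)$ and $J(\cdot\,;r)$ decreases on $[\tau^2,1)$. So the max–min policy is $x_0$. Its suboptimality is at least
$$J(\tau^2;r)-J(x_0;r)\ge(x_0-\tau^2)/2\ge\tau/4.\qquad∎$$

## D Technical Tools

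The following estimates are standard. We include proofs to fix the constants.

**Lemma D.1.** *Let $X_1,\dots,X_m\in[0,1]$ be adapted, with conditional means $\bar X_i$ given the past. Each of the following holds with probability at least $1-e^{-\tau}$:*
$$\sum_iX_i\le2\sum_i\bar X_i+\tau,\qquad\sum_i\bar X_i\le2\sum_iX_i+2\tau.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_{i\le j}(X_i-2\bar X_i)$ and $\exp\sum_{i\le j}(\bar X_i/2-X_i)$ are supermartingales. Apply Markov's inequality. ∎

**Lemma D.2.** *(a) Let $\bar g$ be the tabular empirical mean, clipped to $[0,1]$ and set to $0$ on unobserved pairs. With probability at least $1-2e^{-\tau}$, we have $\|\bar g-r\|^2\le10(SA+\tau)/m$.*

*(b) Let $\bar g$ be the least-squares estimate in a class $\mathcal G_0$ of $N$ functions with values in $[0,1]$. Let $g_0\in\mathcal G_0$ and $\beta^2\ge\|g_0-r\|^2+\Lambda/m$. With probability at least $1-3N^2e^{-\Lambda}$, we have $\|g_0-\bar g\|_m^2\le48\beta^2$, and every $g\in\mathcal G_0$ with $\|g-\bar g\|_m^2\le48\beta^2$ satisfies $\|g-\bar g\|\le10\beta$. In particular, $\|\bar g-r\|\le11\beta$.*

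*Proof.* Let $x_i$ be the sampled context–action pairs, $\varepsilon_i$ their noises and $\hat\nu$ their empirical law.

(a) Since $|\bar g-r|\le1$,
$$\|\bar g-r\|^2\le2\|\bar g-r\|_m^2+\max_{E\subseteq\mathcal S\times\mathcal A}\big(\nu(E)-2\hat\nu(E)\big).$$
By Lemma D.1 and a union bound, the maximum is at most $2(SA\log2+\tau)/m$ with probability at least $1-e^{-\tau}$.

Next, $m\|\bar g-r\|_m^2\le\sum_x\xi_x^2$, where $\xi_x$ is the noise sum at an observed pair $x$ divided by the square root of its count. Given the design, the $\xi_x$ are independent and $1$-subgaussian. For an independent standard Gaussian $G$,
$$\mathbb Ee^{\xi_x^2/4}=\mathbb Ee^{\xi_xG/\sqrt2}\le\mathbb Ee^{G^2/4}=\sqrt2.$$
So $\sum_x\xi_x^2\le2SA\log2+4\tau$ with probability at least $1-e^{-\tau}$. Combining the two bounds proves (a).

(b) By the subgaussian Chernoff bound, Lemma D.1 and a union bound, the following hold with the stated probability for all $g,h\in\mathcal G_0$:
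$$\frac2m\sum_i\varepsilon_i(g-g_0)(x_i)\le\frac14\|g-g_0\|_m^2+8\beta^2,$$
$$\|g_0-r\|_m^2\le2\beta^2,\qquad\|g-h\|^2\le2\|g-h\|_m^2+2\beta^2.$$
The least-squares property gives $\|\bar g-r\|_m^2\le\|g_0-r\|_m^2+\frac2m\sum_i\varepsilon_i(\bar g-g_0)(x_i)$. Therefore
$$\tfrac12\|\bar g-g_0\|_m^2\le\|\bar g-r\|_m^2+\|g_0-r\|_m^2\le\tfrac14\|\bar g-g_0\|_m^2+12\beta^2,$$
so $\|\bar g-g_0\|_m^2\le48\beta^2$. The remaining claims follow from $2\cdot48+2\le100$ and the triangle inequality. ∎
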